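\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\numberwithin{equation}{section}

\begin{document}

\title{Single-Error-Correcting Asymmetric Quantum Codes\\
That Exceed the Classical Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2018, Hu, Yang and Yau stated three upper bounds on the dimension $K$ of an asymmetric quantum code, each of which is a product of two classical bounds divided by $2^n$. We ask whether the classical optima themselves give a bound, $K\leqslant A(n,d_x)A(n,d_z)/2^n$. They do not, even if only phase errors occur: we construct a code of length $11$ and dimension $160$ that corrects one phase error, whereas $A(11,3)=144$. Let $n+1=ab$, where $b\geqslant 12$ is the order of a Hadamard matrix and $a\geqslant 4b$ is a power of two. For $d_z=3$ and $d_x\in\{1,2\}$ we reach the Hamming bound up to an additive constant depending only on $b$. If $b$ is not a power of two, our codes with $d_x=1$ are larger than all classical codes and all codeword stabilized codes of the same length and distance. For $d_x=d_z=3$ and $a\geqslant 32b$ we reach the Hamming bound up to a relative error $b2^{-a/32}$.
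\end{abstract}

\section{Introduction}

The theory of quantum error correction has drawn on classical codes since the work of Shor \cite{Shor}, Steane \cite{Steane} and Calderbank and Shor \cite{CS}. The link is especially direct when bit flips and phase flips are counted separately. This leads to asymmetric quantum codes, which have two distances $d_x$ and $d_z$. Ioffe and M\'ezard \cite{IM} proposed such codes for devices in which dephasing dominates. Sarvepalli \emph{et al.} \cite{SKR} gave constructions and bounds, and Wang \emph{et al.} \cite{WFLX} characterized the non-additive ones.

Upper bounds have also followed the classical pattern. Shor and Laflamme \cite{SL} found quantum MacWilliams identities, from which Ashikhmin and Litsyn \cite{AL} derived asymptotic bounds. Hu, Yang and Yau \cite{HYY} introduced double weight enumerators and used them to state bounds of Singleton, Hamming and linear programming type for arbitrary asymmetric codes. Let $A(n,d)$ be the largest size of a binary code of length $n$ and distance $d$. Each of their bounds is obtained by substituting a classical estimate for $A(n,d)$ in
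\begin{equation}\label{eq:product}
K\leqslant \frac{A(n,d_x)\,A(n,d_z)}{2^n}.
\end{equation}
One may therefore ask whether \eqref{eq:product} itself holds for all codes of dimension $K\geqslant2$.

For $d_x=1$ the question is whether a classical code, written in the conjugate basis, is always a largest code against a given number of phase errors. Stabilizer codes cannot do better; see Galindo \emph{et al.} \cite{GHRS} for a recent discussion. We will see that the same is true of the codeword stabilized codes of Cross \emph{et al.} \cite{CSSZ}, the usual source of good non-additive codes. Layden \emph{et al.} \cite{LCC} found more efficient codes for dephasing caused by a common fluctuator, but their set of errors is smaller. We know of no earlier code that detects all phase errors of weight less than $d$ and has dimension greater than $A(n,d)$.

The first case to examine is distance three. The Hamming bound $A(n,3)\leqslant 2^n/(n+1)$ is attained exactly when $n+1$ is a power of two, and for these $n\geqslant7$ the quantum Hamming codes \cite{Steane,CS} have $d_x=d_z=3$ and dimension $2^n/(n+1)^2$. Kabatyanskii and Panchenko \cite{KP} proved that $A(n,3)\sim 2^n/(n+1)$, with a relative error $O(\log\log n/\log n)$. \"Osterg{\aa}rd \emph{et al.} \cite{OBK} determined $A(10,3)=72$ and $A(11,3)=144$.

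Our aim is to show that \eqref{eq:product} fails, and that quantum codes can be almost perfect at lengths where classical codes cannot. We give codes of lengths $10$ and $11$ and dimensions $80$ and $160$ that correct one phase error. We then take $n+1=ab$, where $b\geqslant12$ is a fixed order of a Hadamard matrix and $a\geqslant4b$ is a power of two. For $d_z=3$ and $d_x\leqslant 2$ we determine the largest dimension up to an additive constant: it is the Hamming bound. In contrast, if $b$ is not a power of two, classical codes fall short of the Hamming bound by exponentially many words. For $d_x=d_z=3$ and $a\geqslant32b$ we reach the Hamming bound up to an exponentially small relative error. This violates \eqref{eq:product} when $3\mid b$ and $a$ is large.

The codes come from packings of the binary cube by Hadamard codes. Exact partitions of the cube into orthogonal arrays of equal size are the same as resilient functions, as explained by Stinson \cite{Stinson}, and they force that size to be a power of two. A quantum code needs only a packing, so other sizes become available. Our packings use the block construction of Hadamard matrices due to Di\c{t}\u{a} \cite{Dita}. They also use an idea from the work of Graver and Jurkat \cite{GJ} and Wilson \cite{Wilson} on designs: first allow negative multiplicities, and then cancel them against a large uniform solution.

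Section \ref{sec:pre} fixes the notation and relates orthogonal arrays to quantum codes. Section \ref{sec:classical} bounds classical and codeword stabilized codes and presents the code of length $11$. Section \ref{sec:key} proves the key lemma on packings. Section \ref{sec:lower} derives the lower bounds for $d_x\leqslant2$, for $d_x=3$, and for phase errors at arbitrary lengths.

\section{asymmetric quantum codes and orthogonal arrays}\label{sec:pre}

We write $|x|$ for the Hamming weight of a binary word, $\one$ for the all-one word, and $E_n$ for the even-weight subspace of $\F_2^n$. Logarithms are to base $2$. For $x,z\in\F_2^n$, the bit flip and phase flip operators on $\mathbb{C}^{2^n}$ are given by
\[ X(x)|y\rangle=|y+x\rangle,\qquad Z(z)|y\rangle=(-1)^{z\cdot y}|y\rangle . \]

\begin{defn}
Let $Q\subseteq\mathbb{C}^{2^n}$ be a subspace of dimension $K$ with orthogonal projection $P$. It \emph{detects} an operator $e$ if $PeP$ is a scalar multiple of $P$. It is an $((n,K,d_z/d_x))$ \emph{code} if it detects every $X(x)Z(z)$ with $|x|<d_x$ and $|z|<d_z$. It is \emph{pure} if the scalar is zero for each of these errors other than the identity. We denote by $K(n;d_z/d_x)$ the largest dimension of such a code, pure or not.
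\end{defn}

Let $P_i$ be the binary Krawtchouk polynomials of length $n$. They satisfy $\sum_i P_r(i)P_i(s)=2^n\delta_{r,s}$. The key inequality of \cite[Section IV]{HYY} is the following. Suppose that $f(x,y)=\sum_{i,j}\alpha_{i,j}P_i(y)P_j(x)$ has all $\alpha_{i,j}\geqslant0$, and that on $\{0,\dots,n\}^2$ it is positive when $x<d_x$ and $y<d_z$, and nonpositive otherwise. Then
\begin{equation}\label{eq:HYY}
K(n;d_z/d_x)\leqslant 2^{-n}\max_{i<d_x,\ j<d_z} f(i,j)/\alpha_{i,j}.
\end{equation}
This gives the three Hamming bounds that we need.

\begin{lem}\label{lem:hamming}
For $n\geqslant7$ we have
\[ K(n;3/1)\leqslant\frac{2^n}{n+1},\qquad K(n;3/2)\leqslant\frac{2^{n-1}}{n+1},\qquad K(n;3/3)\leqslant\frac{2^n}{(n+1)^2}. \]
\end{lem}

\begin{proof}
Put $g_i=(n+1-2i)^2=(n+1)+2P_1(i)+2P_2(i)$. For $d_x=1,2,3$ put $\beta_j=1$, $\beta_j=n+P_1(j)=2(n-j)$ and $\beta_j=g_j$, respectively. Take $\alpha_{i,j}=g_i\beta_j$. By orthogonality, $f(x,y)=4^nF(x)G(y)$, where the values of $G$ at $0,1,2,\dots$ are $(n+1,2,2,0,\dots)$. Those of $F$ are $(1,0,\dots)$, $(n,1,0,\dots)$ and $(n+1,2,2,0,\dots)$ in the three cases. Hence \eqref{eq:HYY} gives
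\[ K(n;3/d_x)\leqslant 2^n\max_{i<d_x}\frac{F(i)}{g_i}\,\max_{j<3}\frac{G(j)}{\beta_j}. \]
For $n\geqslant7$ both maxima are attained at $0$, the most restrictive comparison being $2(n+1)\leqslant(n-3)^2$.
\end{proof}

\begin{defn}
An \emph{orthogonal array of strength $t$} is a nonempty set $D\subseteq\F_2^n$ such that $\sum_{y\in D}(-1)^{z\cdot y}=0$ for $1\leqslant|z|\leqslant t$. A \emph{Hadamard code} of length $N$ consists of the $2N$ rows of $H$ and $-H$, where $H$ is a Hadamard matrix of order $N$ and the entries $1,-1$ are written as $0,1$.
\end{defn}

A Hadamard code is closed under complementation, and the columns of $H$ are orthogonal. It is therefore an orthogonal array of strength $3$. Translations and coordinate permutations take Hadamard codes to Hadamard codes. The next lemma rests on a special case of the characterization in \cite{WFLX}.

\begin{lem}\label{lem:OA}
If $\F_2^{n+1}$ contains $M$ disjoint orthogonal arrays of strength $3$, then there is a pure $((n,M,3/1))$ code. If the arrays lie in $E_{n+1}$, then there are pure codes with parameters $((n,M,3/2))$, $((n,2M,3/1))$ and $((n-1,M,3/1))$.
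\end{lem}

\begin{proof}
In each array keep the words ending in $0$ and delete that coordinate. Since the indicator of these words is $(1+(-1)^{y_{n+1}})/2$, we obtain $M$ disjoint arrays $D$ of strength $2$. The states $|D\rangle=|D|^{-1/2}\sum_{y\in D}|y\rangle$ are orthonormal, and $\langle D|Z(z)|D'\rangle=0$ for $|z|\in\{1,2\}$, whether or not $D=D'$. This proves the first claim.

Suppose that all words have even weight. An error $X(x)Z(z)$ with $|x|=1$ sends each $|D\rangle$ to a state supported on odd words, so $d_x=2$. Adjoining the translates of the arrays by a fixed odd word gives $2M$ disjoint arrays of strength $2$. Finally, deleting a coordinate is injective on $E_n$ and preserves strength $2$.
\end{proof}

\section{classical bounds and a code of length eleven}\label{sec:classical}

For $n\equiv5\pmod 6$, the Johnson bound \cite[Chapter 17]{MS} reads
\begin{equation}\label{eq:johnson}
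A(n,3)\leqslant\frac{2^n}{n+1+8/(n-1)}=\Big(1-\frac{8}{n^2+7}\Big)\frac{2^n}{n+1}.
\end{equation}
A divisibility argument gives a weaker estimate that applies whenever $n+1$ is not a power of two.

\begin{lem}\label{lem:holes}
If $q>1$ is an odd divisor of $N=n+1$, then $A(n,3)\leqslant (2^n-2^{N/q-1})/N$.
\end{lem}

\begin{proof}
Extend an optimal code to a code $C\subseteq E_N$ of distance $4$. Each odd word is adjacent to at most one codeword. Split the coordinates into groups of size $q$, and map each word to its vector of group parities in $\F_2^{N/q}$. A codeword has either $0$ or $q$ neighbours in a given fibre, while the size of a fibre is a power of two. So each of the $2^{N/q-1}$ fibres consisting of odd words contains a word adjacent to no codeword. Hence $N|C|\leqslant2^n-2^{N/q-1}$.
\end{proof}

A maximal commuting set of Pauli operators splits $\mathbb{C}^{2^n}$ into $2^n$ orthogonal joint eigenlines. A code is \emph{codeword stabilized} \cite{CSSZ} if it is spanned by some of the lines of such a splitting. Every stabilizer code has this form.

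\begin{lem}\label{lem:CWS}
A codeword stabilized $((n,K,d/1))$ code $Q$ satisfies $K\leqslant A(n,d)$.
\end{lem}

\begin{proof}
The operators $Z(z)$ permute the eigenlines. The stabilizer of each line is the space $U$ of those $z$ for which $Z(z)$ commutes with the whole commuting set. On each line $U$ acts by a character, which is constant along orbits. Both the size of an orbit and the dimension of the eigenspace of a character equal $2^n/|U|$. So distinct orbits have distinct characters.

Let $U_0$ be spanned by the words of $U$ of weight less than $d$. By detectability, the characters of the $K$ lines in $Q$ agree on $U_0$. These lines therefore lie in at most $|U|/|U_0|$ orbits. Choose a unit vector $\psi$ on a line of an orbit that contains at least $K|U_0|/|U|$ of them. Then $C=\{z: Z(z)\psi\in Q\}$ is a union of at least $K$ cosets of $U_0$.

Let $z,z'\in C$ with $|z+z'|<d$. The detectable error $Z(z+z')$ maps $Z(z)\psi$ to $Z(z')\psi$, so these vectors are not orthogonal. Thus $z+z'\in U$, and hence $z+z'\in U_0$. Choosing one word from each coset gives a classical code of distance at least $d$.
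\end{proof}

We now show that general quantum codes do not obey this bound.

\begin{thm}\label{thm:eleven}
The space $E_{12}$ contains $80$ disjoint Hadamard codes. Consequently,
\[ K(11;3/1)\geqslant160>A(11,3),\qquad K(10;3/1)\geqslant80>A(10,3),\qquad K(11;3/2)\geqslant80 . \]
\end{thm}

\begin{proof}
Write a word of $E_{12}$ as $(y,z)$ with $y,z\in\F_2^6$, and put $w=y+z\in E_6$ and $\varepsilon=y_1+\dots+y_6$. Let $\Omega=E_6/\langle\one\rangle$. Each nonzero element of $\Omega$ has one representative of weight two, which we regard as an edge $ij$ on the vertices $1,\dots,6$. The linear map
\[ \pi:E_{12}\to\Omega\times\F_2,\qquad (y,z)\mapsto(w+\langle\one\rangle,\varepsilon) \]
is onto and has fibres of size $64$. We call $\varepsilon$ the label. A set of six points of $\Omega\times\F_2$ is \emph{good} if its preimage is a disjoint union of $16$ Hadamard codes. It suffices to find five disjoint good sets.

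Suppose that on a Hadamard code $\mathcal H\subseteq E_{12}$ the map $(w,\varepsilon)$ takes twelve values, while $\pi$ takes six. The kernel $\Lambda$ of $(w,\varepsilon)$ has $32$ words and contains $\one$. Two words of $\mathcal H$ that differ by an element of $\Lambda$ are then equal or complementary. So $\mathcal H$ has $16$ disjoint translates under $\Lambda$. They contain $16\cdot24=6\cdot64$ words, and $\pi(\mathcal H)$ is good.

We apply this to the Paley code. Its coordinates are $\F_{11}\cup\{\infty\}$, and its words have supports $\emptyset$, $S+r$ $(r\in\F_{11})$ and their complements, where $S=\{0,1,3,4,5,9\}$. Take $(1,3,9,5,4,0)$ as the coordinates of $y$, and consider two orders for those of $z$:
\[
\begin{array}{c|c|c}
\text{coordinates of }z & w\text{ on }S+1 & w\text{ on }S+2\\ \hline
(7,10,8,2,6,\infty)&110000&110011\\
(8,2,6,7,10,\infty)&111100&001001
\end{array}
\]
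In both cases $\emptyset$ and $S$ give $(w,\varepsilon)=(0,0)$ and $(\one,0)$. For $r\neq0$ the word $S+r$ has label $1$, since it meets $S$ in three points. Multiplication by $3$ sends $S+r$ to $S+3r$ and shifts $w_1,\dots,w_5$ cyclically, so the table determines all ten remaining values of $w$. They are five edges and their complements. We obtain two good sets, with underlying points
\[ \{0,12,23,34,45,15\}\qquad\text{and}\qquad\{0,16,26,36,46,56\}, \]
in which $0$ has label $0$ and each edge has label $1$.

Goodness is preserved by translations and by permutations of the six vertices. It is also preserved by exchanging $y_i$ and $z_i$ for all $i$ in a set $J$ of even size, which adds $\sum_{i\in J}w_i$ to the label. Thus we may add any affine function on $\Omega$ to the labels. Each of the two sets above spans $\Omega$ affinely and has sum zero, so the $32$ affine functions restrict to the $32$ patterns of even weight on it. Hence every labelling with an odd number of ones is good.

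Translating the first set by $13$ and the second by $12$ gives
\[ \{12,13,23,14,26,35\}\qquad\text{and}\qquad\{12,16,26,34,35,45\}. \]
The first graph is a triangle with a pendant edge at each vertex, and the second is a pair of disjoint triangles. So any graph of either shape, with an odd number of edges labelled $1$, is a good set. Underlining the edges with label $1$, we take
\begin{gather*}
\{\underline{12},\underline{16},\underline{26},\underline{34},\underline{35},45\},\qquad
\{\underline{23},\underline{24},34,\underline{15},16,56\},\qquad
\{\underline{13},15,35,24,26,46\},\\
\{12,13,23,\underline{14},\underline{25},\underline{36}\},\qquad
\{\underline{45},\underline{46},\underline{56},14,25,36\}.
\end{gather*}
Every edge occurs once with each label, so these five good sets are disjoint. The bounds follow from Lemma \ref{lem:OA} and the values $A(11,3)=144$ and $A(10,3)=72$ of \cite{OBK}.
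\end{proof}

\section{Hadamard packings and the key lemma}\label{sec:key}

From now on $b\geqslant12$ is the order of a Hadamard matrix, so that $4\mid b$. Further, $a=2^s\geqslant2$ and $N=ab$. A \emph{frame} is a bijection between the $N$ coordinates and $\F_2^s\times\{1,\dots,b\}$. It divides a word $x$ into blocks $x_p\in\F_2^b$, $p\in\F_2^s$, and defines four subspaces:
\begin{align*}
T&=\{x: \text{each }x_p\text{ is constant}\}, &
L&=\{x: x_p=\ell(p)\one\text{ for an affine function }\ell\},\\
B&=\{x: \text{each }x_p\in E_b\}=T^\perp, &
\Delta&=\{x\in B: x_p\text{ does not depend on }p\}.
\end{align*}
The dimensions of $T,L,B,\Delta$ are $a$, $s+1$, $N-a$, $b-1$. We have $L\subseteq T\subseteq B$ and $\Delta\cap T=\langle\one\rangle$. Put $\Gamma=E_b/\langle\one\rangle$. Then $B/T=\Gamma^a$, and $\bar\Delta=(\Delta+T)/T$ is its diagonal.

\begin{defn}
A \emph{clique} is a set of $b$ elements $x^1+T,\dots,x^b+T$ of $\F_2^N/T$ such that $|x^j_p+x^k_p|=b/2$ for all $p$ and all $j\neq k$. We denote by $\mathcal C$ the set of functions on $\F_2^N/T$ that are nonnegative integer combinations of indicator functions of cliques.
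\end{defn}

Translates of cliques are cliques. If a subspace $G$ contains a clique $R$, then
\begin{equation}\label{eq:uniform}
\sum_{g\in G}1_{R+g}=b\,1_G .
\end{equation}
The rows of a normalized Hadamard matrix of order $b$, repeated in every block, form a clique in $\bar\Delta$. It follows that $\mathcal C$ contains every function that is constant on the cosets of $\bar\Delta$ and takes values in $\{0,b,2b,\dots\}$.

\begin{lem}\label{lem:lift}
Let $Y$ be a union of cosets of $L$ and let $\mu\in\mathcal C$. Suppose that each coset $g$ of $T$ contains at least $\mu(g)$ of the cosets making up $Y$. Then $Y$ contains disjoint $L$-invariant Hadamard codes whose union has exactly $\mu(g)$ cosets of $L$ in each $g$.
\end{lem}

\begin{proof}
Take any representatives $x^1,\dots,x^b$ of a clique. For linear functions $\ell,\ell'$, regarded as words of $L$, the $\pm1$ versions of $x^j+\ell$ and $x^k+\ell'$ have inner product
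\[ \sum_p(-1)^{\ell(p)+\ell'(p)}\big(b-2|x^j_p+x^k_p|\big). \]
This vanishes unless $j=k$ and $\ell=\ell'$. So $\bigcup_j(x^j+L)$ is a Hadamard code, as in \cite{Dita}. Now write $\mu$ as a sum of cliques, and assign distinct cosets of $L$ in $Y\cap g$ to the $\mu(g)$ occurrences of each $g$.
\end{proof}

Applying this to $\mu=b\lfloor m/b\rfloor1_{\bar\Delta}$ already gives dense packings.

\begin{cor}\label{cor:simple}
Let $U\supseteq L$ be a subspace with $U+T=\Delta+T$, and let $m=[U\cap T:L]$. Then $U$ contains disjoint $L$-invariant Hadamard codes that cover at least a fraction $1-b/m$ of it.
\end{cor}

If we pack every coset of $U$ in this way, each coset may keep a remainder. The next lemma lets us move these remainders and combine them.

\begin{lem}\label{lem:trade}
Let $c\in B/T$ be zero outside one block. Then $1_{\bar\Delta+c}-1_{\bar\Delta}=f^+-f^-$, where each of $f^+$ and $f^-$ is a sum of $2^b$ indicator functions of cliques in $B/T$.
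\end{lem}

\begin{proof}
For $u,v\in\Gamma$, let $[u]\otimes[v]$ be the indicator of the element of $\Gamma^a$ that equals $v$ in the given block and $u$ in all other blocks. We extend this notation bilinearly, and regard $c$ as an element of $\Gamma$.

Call $u,u'\in\Gamma$ adjacent if $|u+u'|=b/2$. By translating a Hadamard matrix and permuting its columns, we can extend any adjacent pair to $b$ pairwise adjacent elements. Extend two adjacent pairs $u_1,u_2$ and $v_1,v_2$ in this way. Then $\sum_j[u_j]\otimes[v_j]$ is the indicator of a clique, and it remains so when $v_1$ and $v_2$ are exchanged. The difference of these two indicators is $([u_1]-[u_2])\otimes([v_1]-[v_2])$.

Any two elements $u,u'$ have a common neighbour: add to $u$ a word containing half of the support of $u+u'$ and half of its complement. Hence every $([u]-[u'])\otimes([v]-[v'])$ is a sum of four differences of two cliques. Finally,
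\[ 1_{\bar\Delta+c}-1_{\bar\Delta}=\sum_{u\in\Gamma}([u]-[0])\otimes([u+c]-[u]), \]
and $4|\Gamma|=2^b$.
\end{proof}

We can now prove the key lemma.

\begin{lem}\label{lem:key}
Let $W'\subseteq W$ be subspaces with $\Delta+L\subseteq W'$ and $W+T=W'+B$. Put $m=[W\cap T:L]$ and $m'=[W'\cap T:L]$. Assume that
\begin{enumerate}
\item $b$ divides $m'([W:W']-1)$,
\item $m-m'\geqslant Nb^22^b$.
\end{enumerate}
Then $W\setminus W'$ is a disjoint union of Hadamard codes.
\end{lem}

\begin{proof}
Let $G=(W+T)/T$ and $G'=(W'+T)/T$. The function $\mu=m1_G-m'1_{G'}$ counts the cosets of $L$ that $W\setminus W'$ has in each coset of $T$. By Lemma \ref{lem:lift} it is enough to show that $\mu\in\mathcal C$.

Since $G=G'+B/T$, there is a chain $G'=G_0\subset\dots\subset G_k=G$ with $k<N$, in which $G_i=G_{i-1}\oplus\langle c_i\rangle$ and $c_i\in B/T$ is zero outside one block. Apply Lemma \ref{lem:trade} to $c_i$, and sum its translates over a transversal of $\bar\Delta$ in $G_{i-1}$. The result is $1_{G_i}-2\cdot1_{G_{i-1}}$. Its negative part consists, for each of $2^b$ cliques in $G$, of some of the terms of \eqref{eq:uniform}. Therefore
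\[ \varphi_i:=1_{G_i}-2\cdot1_{G_{i-1}}+b2^b\,1_G\in\mathcal C . \]

Let $r_i\in\{0,\dots,b-1\}$ be the residue of $2^{k-i}m$ modulo $b$. Then $2r_i-r_{i-1}\in\{0,b\}$ and $r_k\equiv m\pmod b$. Since $2^km=m'[W:W']$, the first assumption gives $r_0\equiv m'\pmod b$. By telescoping,
\[ \mu=\sum_{i=1}^kr_i\varphi_i+\sum_{i=1}^k(2r_i-r_{i-1})1_{G_{i-1}}+\nu, \]
where
\[ \nu=\Big(m-r_k-b2^b\sum_{i=1}^kr_i\Big)1_G-(m'-r_0)1_{G'} . \]
The two sums belong to $\mathcal C$. The function $\nu$ is constant on the cosets of $\bar\Delta$, and its values are multiples of $b$. On $G$ they are at least $m-m'-b-(N-1)b^22^b$, which is nonnegative by the second assumption. Hence $\nu\in\mathcal C$, and so $\mu\in\mathcal C$.
\end{proof}

\section{lower bounds}\label{sec:lower}

We turn the packings into three families of quantum codes. All of them are pure.

\subsection{The Hamming Bound up to an Additive Constant}

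Lemma \ref{lem:key} cannot merge words whose block parities differ. We therefore apply it twice, in two overlapping frames. Write $b=2^vq$ with $q$ odd, and let $h$ be the least positive integer with $q\mid 2^h-1$. Then $h\leqslant q\leqslant b/4$. Define
\[ c(b)=2^{b+h-2}/q . \]

\begin{thm}\label{thm:main}
Let $b\geqslant12$ be the order of a Hadamard matrix, let $a\geqslant4b$ be a power of two, and let $n=ab-1$. Then
\[ \frac{2^n}{n+1}-c(b)\leqslant K(n;3/1)\leqslant\frac{2^n}{n+1},\qquad
\frac{2^{n-1}}{n+1}-\frac{c(b)}2\leqslant K(n;3/2)\leqslant\frac{2^{n-1}}{n+1}. \]
\end{thm}

\begin{proof}
The upper bounds are in Lemma \ref{lem:hamming}. Since $a\geqslant64$, we have $s\leqslant a/10$, as well as $b\leqslant a/4$ and $h\leqslant a/16$. With $M=2^{a-s-h-2}$, these give
\begin{equation}\label{eq:size}
a>b+2s+h,\qquad M\geqslant2^{4s-6+a/4}\geqslant Nb^22^b\geqslant2^{v+h}.
\end{equation}

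Identify the coordinates with $\mathbb Z/N\mathbb Z$ and number the elements of $\F_2^s$ from $0$ to $a-1$. In the first frame, block $p$ is $\{pb,\dots,pb+b-1\}$. In the second it is $\{pb+2,\dots,pb+b+1\}$. In both, the position of a coordinate within its block is given by its residue modulo $b$, so the two frames have the same space $\Delta$. We distinguish their other spaces by subscripts. Blocks from different frames meet in an even number of coordinates, so $T_1\subseteq B_2$ and $T_2\subseteq B_1$. The blocks overlap around a cycle, so $T_1\cap T_2=\langle\one\rangle$ and hence $B_1+B_2=E_N$.

The space $S=\Delta+L_1+L_2$ lies in $B_2$ and has dimension less than $b+2s$. Choose $j\in\{1,\dots,h\}$ with $h\mid a-1+j$. By \eqref{eq:size} there are $t_1,\dots,t_j\in T_2$ and $t_0\in T_1$ that are linearly independent modulo $S$. Let $W_1$ be a complement of $\langle t_1,\dots,t_j\rangle$ in $B_2$ that contains $S$ and $t_0+t_1$. Then
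\[ W_1+T_2=B_2,\qquad W_1+B_1=E_N,\qquad t_0\notin W_1 . \]

Apply Lemma \ref{lem:key} in the first frame, with $W=E_N$ and $W'=W_1$. Here $m=2^{a-s-1}$. As $T_1\subseteq B_2$ and $t_0\notin W_1$, the number $m'$ is a power of two with $2M\leqslant m/2^j\leqslant m'\leqslant m/2$. So $2^v\mid m'$ and $m-m'\geqslant M$. Moreover $[E_N:W_1]=2^{a-1+j}\equiv1\pmod q$. Thus $E_N\setminus W_1$ is a disjoint union of Hadamard codes.

Next, $[W_1\cap T_2:L_2]=2^{a-s-1-j}\geqslant2M$. For each $i\in\{v,\dots,v+h-1\}$ we can therefore choose a space $T'$ with $L_2\subseteq T'\subseteq W_1\cap T_2$ and $[T':L_2]=2^i$. The space $W_2=\Delta+T'$ has dimension $b+s+i-1$ and meets $T_2$ in $T'$. Fix $i$ so that $h$ divides $\dim W_1-\dim W_2$. Apply Lemma \ref{lem:key} in the second frame, with $W=W_1$ and $W'=W_2$. We have $W_1+T_2=B_2=W_2+B_2$, the index is $1$ modulo $q$, and $m'=2^i$ is a multiple of $2^v$. Also $m-m'\geqslant2M-M$. Thus $W_1\setminus W_2$ is a disjoint union of Hadamard codes.

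The number of disjoint Hadamard codes found in $E_N$ is
\[ \frac{2^{N-1}-|W_2|}{2N}\geqslant\frac{2^{N-2}}{N}-\frac{2^{b+s+v+h-2}}{2^{s+v+1}q}=\frac{2^{n-1}}{n+1}-\frac{c(b)}2 . \]
Lemma \ref{lem:OA} now gives both lower bounds.
\end{proof}

Seberry \cite{Seberry} proved that for every odd $q$ there is a Hadamard matrix of order $2^vq$ for all large $v$. So for every odd $q$, the difference $2^n/(n+1)-K(n;3/1)$ stays bounded along the lengths $n=2^rq-1$.

\begin{cor}\label{cor:sep}
In Theorem \ref{thm:main}, suppose that $b$ is not a power of two. Then
\[ K(n;3/1)-A(n,3)\geqslant\frac{2^{(n+1)/q-1}}{n+1}-c(b)>0,\qquad K(n;3/2)>\frac{A(n,2)A(n,3)}{2^n}. \]
In particular, no codeword stabilized code attains $K(n;3/1)$.
\end{cor}

\begin{proof}
Since $N/q\geqslant4a$ and $N\leqslant2^a$, we have $2^{N/q-1}/N\geqslant2^{3a-1}>c(b)$. Combine Theorem \ref{thm:main} with Lemmas \ref{lem:holes} and \ref{lem:CWS} and with $A(n,2)=2^{n-1}$.
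\end{proof}

\begin{example}
For $b=12$ we have $q=3$, $h=2$ and $c(b)=2^{12}/3$. At every length $n=3\cdot2^r-1\geqslant767$, Theorem \ref{thm:main} and \eqref{eq:johnson} give
\[ K(n;3/1)>\frac{2^n}{n+1}-1366,\qquad A(n,3)\leqslant\frac{2^n}{n+1}-\frac{2^{n+3}}{(n+1)(n^2+7)} . \]
\end{example}

\subsection{One Bit Flip and One Phase Flip}

We will intersect a code against phase flips with a code against bit flips. Their projections have to commute, so we first control which Pauli operators occur in them.

\begin{lem}\label{lem:proj}
Fix a frame, and let $U$ and $m$ be as in Corollary \ref{cor:simple}. Let $V$ be a subspace with $U\cap V^\perp=L$ and $U+V^\perp=\F_2^N$. Then there is an orthogonal projection $\Pi$ such that
\begin{enumerate}
\item $\Pi$ is a linear combination of the operators $X(u)Z(v)$ with $u\in U$ and $v\in V$,
\item $\Pi Z(z)\Pi=0$ for $1\leqslant|z|\leqslant3$, and $X(\ell)\Pi=\Pi$ for $\ell\in L$,
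\item $\Tr\Pi\geqslant(1-b/m)\,2^N/(2N)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $V^\perp=L\oplus J$, so that $\F_2^N=U\oplus J$. Translate the packing of Corollary \ref{cor:simple} by all elements of $J$, and let $\Pi=\sum|\mathcal H\rangle\langle\mathcal H|$, summed over the resulting disjoint Hadamard codes. They are $L$-invariant, have strength $3$ and cover at least a fraction $1-b/m$ of the cube. This gives the last two properties.

The family is invariant under translation by $V^\perp$, and each member lies in a coset of $U$. So $\Pi$ commutes with $X(y)$ for $y\in V^\perp$ and with $Z(y)$ for $y\in U^\perp$. The same must hold for each term of its Pauli expansion, which is the first property.
\end{proof}

\begin{thm}\label{thm:33}
Let $b\geqslant12$ be the order of a Hadamard matrix, let $a\geqslant32b$ be a power of two, and let $n=ab-1$. Then
\[ \big(1-b2^{-a/32}\big)\frac{2^n}{(n+1)^2}\leqslant K(n;3/3)\leqslant\frac{2^n}{(n+1)^2}. \]
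\end{thm}

\begin{proof}
By Lemma \ref{lem:hamming} only the lower bound is needed. Name the coordinates $(p,i)$ according to a first frame, and let $e_1$ be the first unit vector of $\F_2^s$. Form a second frame by exchanging the names of $(p,1)$ and $(p+e_1,1)$ for all $p$. Both frames have the same space $\Delta$. Let $\sigma$ map a word to its vector of block parities in the second frame. Its kernel is $B_2$. For $t\in T_1$ with value $t(p)$ on block $p$, we have
\begin{equation}\label{eq:sigma}
\sigma(t)(p)=t(p)+t(p+e_1).
\end{equation}

Let $Y_0$ consist of the words that, as functions of $(p,i)$, do not depend on the last three bits of $p$. Let $Y$ be spanned by $Y_0$ and the linear functions of these bits. A polynomial of degree at most two in three binary variables has even weight, so $Y\subseteq Y^\perp$. The spaces $\Delta,L_1,L_2$ lie in $Y$.

\emph{The spaces $U_1$ and $U_2$.} By \eqref{eq:sigma}, $\sigma(L_1)$ has dimension $1$ and $\sigma(T_1\cap Y_0)$ has dimension $a/16$. So $T_1\cap Y_0$ contains words $t_1,\dots,t_{a/16-1}$ that are linearly independent modulo $B_2+L_1$. Let $\one,\delta_1,\dots,\delta_{b-2}$ be a basis of $\Delta$, and put
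\[ U_1=L_1+\langle\delta_k+t_k: k\leqslant b-2\rangle+\langle t_k:k>b-2\rangle,\qquad U_2=L_2+\Delta+(T_2\cap Y_0). \]
Both spaces lie in $Y$, so $U_1\perp U_2$. We have $U_i+T_i=\Delta+T_i$ for $i=1,2$. The indices $m_i=[U_i\cap T_i:L_i]$ satisfy $m_1\geqslant2^{a/16-b+1}$ and $m_2\geqslant2^{a/8-s-1}$, so both are at least $2^{a/32+1}$. Since $\Delta\subseteq B_2$, the choice of the $t_k$ gives $U_1\cap(B_2+L_1)=L_1$.

\emph{The spaces $V_1$ and $V_2$.} By the last equality, we can extend $B_2+L_1$ to a space $V_1^\perp$ with $U_1\cap V_1^\perp=L_1$ and $U_1+V_1^\perp=\F_2^N$. Then $V_1\cap U_2\subseteq V_1\cap U_1^\perp=0$, so $U_2\cap(V_1+L_2)=L_2$. We can therefore extend $V_1+L_2$ to a space $V_2^\perp$ with $U_2\cap V_2^\perp=L_2$ and $U_2+V_2^\perp=\F_2^N$. As before, $V_2\cap U_1=0$. In summary,
\begin{equation}\label{eq:orth}
U_1\perp U_2,\qquad V_1\perp V_2,\qquad V_1\perp B_2,\qquad V_1\cap U_2=V_2\cap U_1=0 .
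\end{equation}

\emph{A code of length $N$.} Let $\Pi_1$ be given by Lemma \ref{lem:proj} for $U_1,V_1$ in the first frame. Apply the lemma to $U_2,V_2$ in the second frame, and conjugate by the Hadamard gate on every qubit to get $\Pi_2$. This exchanges $X$ and $Z$. So $\Pi_1$ is a combination of operators $X(u_1)Z(v_1)$, and $\Pi_2$ of operators $Z(u_2)X(v_2)$, with $u_i\in U_i$ and $v_i\in V_i$. By \eqref{eq:orth}, two such operators commute, and their product has nonzero trace only if both are the identity. Hence $P=\Pi_1\Pi_2$ is an orthogonal projection of rank
\[ K=2^{-N}\Tr\Pi_1\Tr\Pi_2\geqslant\big(1-b2^{-a/32}\big)\frac{2^N}{4N^2}. \]

Let $e=X(x)Z(z)\neq I$ with $|x|,|z|\leqslant3$. We claim that $PeP=0$. If $z=0$, then $\Pi_2e\Pi_2=0$. If $z\neq0$ and $x\in B_2$, then $X(x)$ commutes with $\Pi_1$ by \eqref{eq:orth}, so $\Pi_1e\Pi_1=X(x)\Pi_1Z(z)\Pi_1=0$. If $x\notin B_2$, then $\sigma(x)$ has weight $1$, $2$ or $3$, and some affine function has odd sum over its support. This gives $\ell\in L_2$ with $\ell\cdot x=1$. Now $Z(\ell)$ anticommutes with $e$ and $Z(\ell)\Pi_2=\Pi_2$, so again $\Pi_2e\Pi_2=0$. Thus $P$ defines a pure $((N,K,4/4))$ code.

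\emph{Removing a qubit.} We use the argument of Rains \cite{Rains} for pure codes. Write an orthonormal basis of the code as $\psi_k=\psi_k^0\otimes|0\rangle+\psi_k^1\otimes|1\rangle$. Let $e=X(x)Z(z)$ act on the first $n$ qubits, with $|x|,|z|\leqslant2$. Expanding $|\alpha\rangle\langle\beta|$ in Pauli matrices and using purity, we find
\[ \langle\psi_k^\alpha|e|\psi_l^\beta\rangle=\langle\psi_k|\big(e\otimes|\alpha\rangle\langle\beta|\big)|\psi_l\rangle=\tfrac12\,\delta_{e,I}\,\delta_{\alpha,\beta}\,\delta_{k,l}. \]
So the vectors $\psi_k^\alpha$ span a pure $((n,2K,3/3))$ code, as required.
\end{proof}

Comparing the relative error $b2^{-a/32}$ with the term $8/(n^2+7)$ in \eqref{eq:johnson} gives the following.

\begin{cor}
Let $b$ be the order of a Hadamard matrix with $12\mid b$. For every sufficiently large power of two $a$ and $n=ab-1$,
\[ K(n;3/3)>\frac{A(n,3)}{n+1}\geqslant\frac{A(n,3)^2}{2^n}. \]
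\end{cor}

\subsection{Phase Errors at Arbitrary Lengths}

For phase errors alone, Corollary \ref{cor:simple} improves the error term inherited from the classical codes of \cite{KP} to a negative power of $n$.

\begin{thm}
As $n\to\infty$ through all integers,
\[ K(n;3/1)=\Big(1-O\big((\log n/n)^{0.475}\big)\Big)\frac{2^n}{n+1}. \]
\end{thm}

\begin{proof}
Let $a$ be the power of two with $4\log n\leqslant a<8\log n$, and let $\rho$ be the least prime with $\rho\geqslant(n+1)/(2a)$. By Paley's constructions \cite{Paley}, $b=2(\rho+1)$ is the order of a Hadamard matrix. For large $x$ the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}. Hence
\[ n+1\leqslant N=ab\leqslant(n+1)\big(1+O((\log n/n)^{0.475})\big). \]
Apply Corollary \ref{cor:simple} to $U=\Delta+T$. Here $m=2^{a-1}/a$, so $b/m=O(n^{-2})$.

For large $n$ we can delete $N-n-1$ coordinates while keeping one whole block and at least one coordinate of every other block. This deletion is injective on $U$. Indeed, a word of $U$ that vanishes on a whole block lies in $T$, and a word of $T$ is determined by one coordinate from each block. The Hadamard codes therefore become disjoint orthogonal arrays of strength $3$ with $2N$ words each. Translating them to all cosets of the image of $U$, we get at least $(1-b/m)2^{n+1}/(2N)$ disjoint arrays in $\F_2^{n+1}$. Lemmas \ref{lem:OA} and \ref{lem:hamming} finish the proof.
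\end{proof}

\begin{rem}
The gap in Corollary \ref{cor:sep} is exponentially large for fixed $b$, but the ratio $K(n;3/1)/A(n,3)$ tends to $1$ by \cite{KP} and Lemma \ref{lem:hamming}. Theorem \ref{thm:eleven} gives a ratio of at least $10/9$. We do not know whether $K(n;d/1)/A(n,d)$ is bounded when both $n$ and $d$ vary.
\end{rem}

\end{document}
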